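\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Ante}{\mathrm{Ante}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Certified Regret in Contextual Inverse Optimization:\\ Ex Ante and Ex Post Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In contextual inverse optimization, a decision-maker learns a cost vector in $\R^d$ from an expert's optimal actions and never observes her own regret. The optimal cumulative regret is now known to be $\Theta(\sqrt d)$, but this does not tell her which decisions were good. We ask how small a regret she can \emph{certify}, when each decision is charged its largest regret over all cost vectors consistent with the data. If the certificate is issued just after the expert acts, we show that the optimal total for proxy (proper) policies is $\Theta(d\ln d)$ for every horizon $T\ge d^2$. The best bounds implicit in earlier work were $O(d\ln T)$ and $\exp(O(d\ln d))$. No policy of any kind does better than $d$. If the certificate is issued just before the expert acts, the optimal total is $\Theta(T^{1-2/d})$, with universal constants. A single deterministic proxy policy attains both rates together with the optimal regret $O(\sqrt d)$.
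\end{abstract}

\section{Introduction}

A decision-maker who learns from payoffs finds out how each decision went. One who learns from an expert's actions does not. She sees that the expert would have acted differently, but not whether the difference mattered. Her total regret may be provably small while she is unable to vouch for any particular decision.

This is a problem whenever decisions are accounted for one at a time. Take the medical example of \citet{BFL}, in which a system recommends treatments that a senior doctor later reviews. When the doctor disagrees, the clinic must decide whether to call the patient back. It then needs an upper bound on the harm done to that patient, computed from the available data. It may also want such a bound before the treatment is given.

The tightest valid bound is the worst-case regret of the action over the knowledge set, the set of cost vectors that explain all of the expert's choices so far. This is the offline criterion of \citet{BFL}, applied to the instance at hand. We call it a certificate. It is \emph{ex ante} if computed before the expert's current action is seen, and \emph{ex post} if computed right after. Our question is how small the sum of the certificates can be made, and whether making it small forces the true regret up.

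\subsection{Main contributions}

For ex ante certificates, Theorem~\ref{thm:ante} shows that the minimax total is $\Theta(T^{1-2/d})$ for all $d\ge2$ and $T\ge1$. It is attained by the myopic policy that minimizes the current certificate, and the true regret of that policy has the same order. So the linear regret that \citet{BFL} prove for the greedy circumcenter policy is not caused by myopia alone.

Waiting for the expert's action removes the dependence on the horizon. We first show that ex post certificates sum to at least $d$ for every policy, and to $\Omega(d\ln d)$ for every proxy policy, meaning one that commits to a cost vector before seeing the instance (Theorem~\ref{thm:lower}). We then show that an ellipsoid method with damped updates achieves $O(d^2)$ for all horizons, with $O(d^2)$ arithmetic operations per period (Theorem~\ref{thm:damped}).

Our main result, Theorem~\ref{thm:main}, is a deterministic proxy policy that does not know $T$ and meets the three upper bounds below simultaneously.

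\begin{center}\small
\begin{tabular}{llll}
\hline
Criterion & Earlier upper bounds & Theorem~\ref{thm:main} & Lower bound ($T\ge d^2$)\\ \hline
Regret & $O(\sqrt d)$ & $O(\sqrt d)$ & $\sqrt d$ (known)\\
Ex post total & $O(d\ln T)$, $e^{O(d\ln d)}$ & $O(d\ln d)$ & $\Omega(d\ln d)$ for proxy policies, $d$ for all\\
Ex ante total & none & $O(T^{1-2/d})$ & $\Omega(T^{1-2/d})$\\ \hline
\end{tabular}
\end{center}

Two things are left open. For policies that are not proxy policies, our ex post bounds differ by a factor of order $\ln d$. Also, the policy of Theorem~\ref{thm:main} is defined through high-dimensional integrals, and we make no claim about its running time.

\medskip\noindent\textbf{Structure of the paper.} Section~\ref{sec:form} defines the criteria. Section~\ref{sec:ante} treats ex ante certificates, and Sections~\ref{sec:initial} and~\ref{sec:main} treat ex post certificates. Section~\ref{sec:concl} lists open questions. All proofs are in Appendix~\ref{app}.

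\subsection{Related Literature}

For the true regret, \citet{BPS} obtained $O(\sqrt T)$, \citet{BFL} obtained $O(d^4\ln T)$, and \citet{GGK} obtained $O(d\ln T)$ and $\exp(O(d\ln d))$. The last two papers bound the regret of a period through the width of a set that contains all consistent cost vectors. Their proofs therefore also bound the ex post total, and they are the closest earlier work. \citet{LPS} control such widths with total $O(d\ln d)$ in contextual search. There, the direction of the cut is known before the decision and determines the scale at which the algorithm operates. A proxy policy has no such information.

Recent work has settled the true regret. \citet{Cai} obtain $O(d)$ efficiently, following an $O(d)$ bound that they credit to Dewasurendra. \citet{Sak} obtains $O(\sqrt d)$, matching the lower bound of \citet{STBO}, and \citet{Gup} do so with a deterministic polynomial-time proxy policy; see also \citet{Quad}. These results control the cumulative regret of each fixed cost vector, whereas the worst cost vector for a certificate changes from period to period. The invariant of \citet{Cai} does yield certificates, but their analysis bounds the sum of the squares by $O(d^2)$ and does not make the certificates summable.

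We borrow several tools. The damped ellipsoid method uses the trace-power argument of \citet{Cai} with a different step size and exponent, and the trace of an inverse matrix serves as a potential in \citet{Gup}. Volumes of inflated knowledge sets come from \citet{LPS} and \citet{GGK}; we tilt them exponentially, as in the entropic barrier of \citet{BE}. Gaussian smoothing of a potential is standard in online learning \citep{ALST}, and charging cuts to the mean width is an idea from convex body chasing \citep{BKLLS}. The new steps are to run the damped method in a tiny ball around an anchor point, and to choose the anchor so that two potentials are controlled at once.

Finally, ex ante certificates are close in spirit to the ``knows what it knows'' model of \citet{LLW}, and their exponent comes from the same packing of spherical caps that governs the approximation of convex bodies \citep{Dud}. The myopic policy is the minimax regret rule used in preference elicitation \citep{BPPS}. We are not aware of earlier work on the minimax value of either total.

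\section{Problem formulation}\label{sec:form}

We use the online model of \citet{BFL}. Let $d\ge2$. Write $S^d$ and $\B$ for the Euclidean unit sphere and closed unit ball of $\R^d$, and use a prime for the transpose. Nature fixes an unknown $c^\star\in S^d$. In period $t$ it reveals a compact set of actions $\mathcal X_t$ of diameter at most $1$ and a $1$-Lipschitz context function $f_t$ with values in $\R^d$. Only the image $\Y_t=f_t(\mathcal X_t)$ matters, so we regard an instance as a nonempty compact set $\Y_t\subset\R^d$ of diameter at most $1$.

The decision-maker chooses $y_t\in\Y_t$ and then observes an expert action $y_t^\star\in\arg\min_{y\in\Y_t}y'c^\star$. The knowledge set at the start of period $t$, and the regret of that period under a cost vector $c$, are
\[
C_t=\{c\in S^d:\ (y-y_s^\star)'c\ge0\ \text{ for all } y\in\Y_s,\ s<t\},\qquad r_t(c)=\max_{y\in\Y_t}\,(y_t-y)'c .
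\]

\begin{definition}[Certified regret]
The \emph{ex ante certificate} of period $t$ is $\max_{c\in C_t}r_t(c)$, and the \emph{ex post certificate} is $\max_{c\in C_{t+1}}r_t(c)$. For a policy $\pi$, let
\[
\Reg_T^\pi=\sup\sum_{t=1}^T r_t(c^\star),\qquad
\Post_T^\pi=\sup\sum_{t=1}^T\max_{c\in C_{t+1}}r_t(c),\qquad
\Ante_T^\pi=\sup\sum_{t=1}^T\max_{c\in C_t}r_t(c),
\]
where the suprema are over $c^\star$, the instances and the expert's optimal actions.
\end{definition}

Since $c^\star\in C_{t+1}\subseteq C_t$, we have $\Reg_T^\pi\le\Post_T^\pi\le\Ante_T^\pi\le T$. Prior knowledge of $c^\star$ only shrinks the sets $C_t$, so our upper bounds hold for any initial knowledge set. Policies are deterministic, and asymptotic notation hides only universal constants.

A \emph{proxy policy} picks a nonzero vector $p_t$ before seeing $\Y_t$ and plays some $y_t\in\arg\min_{y\in\Y_t}y'p_t$. We call $\delta_t=y_t-y_t^\star$ the effective difference and leave it unnormalized. It satisfies
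\begin{equation}\label{eq:delta}
\|\delta_t\|\le1,\qquad \delta_t'p_t\le0,\qquad r_t(c)=\delta_t'c\ge0\quad\text{for all }c\in C_{t+1}.
\end{equation}
If one of our algorithms produces $p_t=0$, it acts on an arbitrary fixed nonzero vector, and \eqref{eq:delta} still holds. We will work with the convex relaxations
\[
K_t=\{c\in\B:\ \delta_s'c\ge0\ \text{ for all }s<t\}\supseteq C_t,\qquad g_t=\max_{c\in K_t}\delta_t'c\in[0,1].
\]
The \emph{gap} $g_t$ is an upper bound on the ex post certificate.

\medskip\noindent\textbf{Remark on the objectives.} A regret bound controls $\max_{c\in C_{T+1}}\sum_t r_t(c)$. In $\Post_T^\pi$ the maximum is inside the sum, and it includes cost vectors that later data will rule out.

\section{Ex Ante Certificates}\label{sec:ante}

The \emph{myopic policy} chooses an action in $\Y_t$ with the smallest ex ante certificate. The expert's action is one of the candidates, so this certificate is at most
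\[
h_t=\max_{c\in C_t}\ \max_{y\in\Y_t}\,(y_t^\star-y)'c .
\]
We call $h_t$ the \emph{depth} of period $t$. It measures how badly the new observation contradicts some cost vector that was consistent until then. Deep cuts cannot occur too often, whatever the decision-maker does.

\begin{lemma}[Cumulative depth]\label{lem:depth}
For every sequence of instances and expert actions, $\sum_{t\le T}h_t\le625\,T^{1-2/d}$.
\end{lemma}

Conversely, nature can peel small caps off the knowledge set, one layer after another. Each cap raises a doubt that no action can dispel in advance.

\begin{theorem}[Minimax ex ante total]\label{thm:ante}
Let $d\ge2$ and $T\ge1$. Every policy $\pi$ has $\Ante_T^\pi\ge T^{1-2/d}/16$. The myopic policy satisfies
\[
T^{1-2/d}/48\le\Reg_T^\pi\le\Ante_T^\pi\le625\,T^{1-2/d}.
\]
\end{theorem}

In dimension three, where the greedy circumcenter policy can suffer linear regret, the myopic policy has regret $\Theta(T^{1/3})$. It is still a poor learner, because it pays to hedge against every remaining doubt. Theorem~\ref{thm:main} shows that the optimal ex ante rate does not require this payment.

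\section{Ex Post Certificates: Initial Analysis and Intuition}\label{sec:initial}

\subsection{What Cannot Be Certified}

\begin{theorem}[Lower bounds for the ex post total]\label{thm:lower}
Every policy has $\Post_T^\pi\ge\min\{T,d\}$. If $T\ge d^2$, every proxy policy has $\Post_T^\pi\ge(d\ln d)/100$.
\end{theorem}

The first bound holds because the sign of a coordinate says nothing about its size. For the second, nature keeps the knowledge set shaped like a simplex. Any proxy in the simplex is close to some facet. A cut along that facet shrinks the simplex by only a factor $1-O(1/d)$, while points toward the opposite vertex keep the certificate of order one. The simplex can shrink by a factor of order $\sqrt d$ before this stops working.

\subsection{Damped Ellipsoids}

Let $E(p,A)=\{c:(c-p)'A^{-1}(c-p)\le1\}$. An ellipsoid update shrinks one direction and inflates the others. \citet{BFL} limit the inflation by skipping updates in directions thinner than a threshold, and tuning the threshold introduces $\ln T$. We update in every period, with a step $\tau$ that is smaller in thinner directions. The shrinkage is of order $\tau$, and the inflation only of order $\tau^2$.

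\begin{quote}
\textbf{Algorithm 1:} \texttt{DampedUpdate}$(p,A,\delta)$.\\
If $\delta=0$, return $(p,A)$. Otherwise set $s=\sqrt{\delta'A\delta}$, $\tau=s^{1/4}/d$ and $\theta=\tau/(1+\tau)$, and return
\[
p^+=p+\frac{\theta}{2}\,\frac{A\delta}{s},\qquad A^+=\Bigl(1+\frac{\tau^2}{4}\Bigr)\Bigl(A-\theta\,\frac{A\delta\delta'A}{s^2}\Bigr).
\]
\end{quote}

\begin{lemma}[Damped updates]\label{lem:damped}
Start from $(p_1,A_1)=(0,I)$ and apply \emph{\texttt{DampedUpdate}} with any vectors $\delta_1,\delta_2,\ldots\in\B$. Let $s_t=\sqrt{\delta_t'A_t\delta_t}$. Then:
\begin{enumerate}
\item[(i)] $E(p_t,A_t)\cap\{c:\delta_t'(c-p_t)\ge0\}\subseteq E(p_{t+1},A_{t+1})$ for all $t$;
\item[(ii)] $\sum_t\sqrt{s_t}\le32d^2$;
\item[(iii)] $A_t\preceq e^8I$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{theorem}[An efficient horizon-free policy]\label{thm:damped}
The policy that uses the center $p_t$ of Lemma~\ref{lem:damped} as its proxy has $\Post_T^\pi\le240d^2$ for all $T$. It needs one linear optimization and $O(d^2)$ arithmetic operations per period.
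\end{theorem}

Lemma~\ref{lem:damped} gives more than this theorem uses. Because the square roots are summable, the very small gaps have a very small total. The damped method is wasteful only at coarse scales, and we next handle those separately.

\section{Ex Post Certificates: The Optimal Rate}\label{sec:main}

We divide time into epochs. Each epoch has an \emph{anchor} $q$, and we run the damped method in the ball of radius $2\rho$ around it. The epoch ends when a gap exceeds a threshold $\epsilon$, or when $K_t$ moves away from the anchor. At coarse scales all proxies of the epoch are indistinguishable from $q$, so the whole epoch acts as a single cut through $q$.

Let $\sigma_0$ be the universal constant in Lemma~\ref{lem:gauss} below, and set
\[
\epsilon=d^{-6},\qquad \rho=\rho_0d^{-8},\qquad \kappa=\frac1{\sqrt d\,\ln(2/\rho)},\qquad M=(\sigma_0+3)\,d\ln(2/\rho).
\]
Here $\rho_0\in(0,1)$ is a universal constant, small enough that for all $d\ge2$,
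\begin{equation}\label{eq:rho}
\rho\,(M+1)\le\epsilon/5000 .
\end{equation}
Such a constant exists because $\rho(M+1)/\epsilon\le\rho_0[(\sigma_0+3)(\ln(2/\rho_0)+8)+1]$. Note that $M=O(d\ln d)$.

\medskip\noindent\textbf{The Anchor.} Anchoring at the centroid of $K_t+\rho\B$ would limit the number of epochs. To keep the true regret small as well, the anchor must lean toward the cost vectors that have already suffered the most. We balance these goals with two smooth upper bounds on a support function. For a compact convex set $K$ with $0\in K\subseteq\B$ and a matrix $\Sigma\succ0$, define
\begin{align*}
\Phi_{K,\Sigma}(z)&=\E_{\xi\sim N(0,\Sigma)}\max_{c\in K}\Bigl\{(z+\xi)'c+\tfrac{\sqrt d}{2}\,(1-\|c\|^2)\Bigr\}+\frac{\tr\Sigma^{-1}}{\sqrt d},\\
\Lambda_K(w)&=\kappa\ln\Bigl(\frac1{\vol(\rho\B)}\int_{K+\rho\B}e^{w'x/\kappa}\,dx\Bigr),\\
\Psi(K,\Sigma,z)&=\min_{w\in\R^d}\ \bigl\{\Phi_{K,\Sigma}(z-w)+\Lambda_K(w)\bigr\}.
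\end{align*}
Both $\Phi_{K,\Sigma}$ and $\Lambda_K$ are convex and differentiable. The gradient of $\Phi_{K,\Sigma}$ is the expected maximizer, so it lies in $K$. The gradient of $\Lambda_K$ at $w$ is the mean of the distribution on $K+\rho\B$ with density proportional to $e^{w'x/\kappa}$.

Since $0\in K$, we have $\Phi_{K,\Sigma}\ge0$, and $\Lambda_K(w)\to\infty$ as $\|w\|\to\infty$. Moreover, $\Lambda_K$ is strictly convex. The minimizer $w$ therefore exists and is unique, and the two gradients agree there. We define the anchor of $(K,\Sigma,z)$ as
\begin{equation}\label{eq:anchor}
q=\nabla\Phi_{K,\Sigma}(z-w)=\nabla\Lambda_K(w)\in K .
\end{equation}

\begin{quote}
\textbf{Algorithm 2:} \texttt{AnchoredEllipsoids}.\\
Initialize $z=0$ and $\Sigma=\sigma_0^2I$. When an epoch starts in period $t$, let $q$ be the anchor of $(K_t,\Sigma,z)$ and reset $(p,A)=(0,I)$. In each period $t$ of the epoch:
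\begin{enumerate}
\item Use the proxy $q+2\rho p$, observe $\delta_t$, and set $(p,A)\leftarrow\texttt{DampedUpdate}(p,A,\delta_t)$.
\item If $g_t>\epsilon$, set $z\leftarrow z+\delta_t$ and $\Sigma\leftarrow\Sigma+\delta_t\delta_t'$, and end the epoch.
\item Otherwise, if $\dist(q,K_{t+1})>\rho$, end the epoch.
\end{enumerate}
\end{quote}

\noindent\textbf{Within an Epoch.} The ellipsoid tracks only the part of $K_t$ near the anchor. By convexity, that part contains a scaled copy of all of $K_t$, so the ellipsoid controls the gaps of the whole set.

\begin{lemma}[Small gaps]\label{lem:epoch}
In every period $t$ of an epoch with anchor $q$, we have $\delta_t'q\le111\rho$. The gaps of the epoch that do not exceed $\epsilon$ sum to at most $96/d$.
\end{lemma}

\noindent\textbf{Across Epochs.} Adding $\delta_t$ to $z$ and adding noise both tend to raise $\Phi$. The next lemma shows that a cut through the gradient pays for both.

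\begin{lemma}[Gaussian potential]\label{lem:gauss}
There is a universal constant $\sigma_0\ge1$ with the following property. Let $\Sigma\succeq\sigma_0^2I$ and $0<\|\delta\|\le1$. Let $K^+\subseteq K\subseteq\B$ be compact convex sets containing $0$, with $\delta'c\ge0$ for all $c\in K^+$. Then for all $z\in\R^d$,
\[
\Phi_{K^+,\,\Sigma+\delta\delta'}(z+\delta)\le\Phi_{K,\Sigma}(z)+2\,\delta'\nabla\Phi_{K,\Sigma}(z).
\]
\end{lemma}

By \eqref{eq:anchor}, the same cut passes near the mean of a log-concave distribution, so it lowers $\Lambda$. Let $\Psi_k$ be the value of $\Psi(K_t,\Sigma,z)$ at the start of epoch $k$.

\begin{lemma}[Progress per epoch]\label{lem:progress}
At the start of epoch $k$, we have $\Psi_k\ge z'c\ge0$ for all $c\in K_t$. Moreover, $\Psi_1\le\kappa M$, and $\Psi_{k+1}\le\Psi_k-\kappa/5$ whenever epoch $k$ ends.
\end{lemma}

The potential thus bounds both the number of epochs and $z'c^\star$, which is the true regret of the periods with large gaps.

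\begin{theorem}[Simultaneously optimal guarantees]\label{thm:main}
For all $d\ge2$ and $T\ge1$, the proxy policy $\pi=\emph{\texttt{AnchoredEllipsoids}}$ satisfies
\[
\Reg_T^\pi=O(\sqrt d),\qquad\Post_T^\pi=O(d\ln d),\qquad\Ante_T^\pi=O(T^{1-2/d}).
\]
\end{theorem}

With Theorem~\ref{thm:lower}, this shows that the minimax ex post total over proxy policies is $\Theta(d\ln d)$ for all $T\ge d^2$.

\section{Conclusion and further directions}\label{sec:concl}

For proxy policies, the regret that is incurred, the regret that can be certified after the expert acts, and the regret that can be certified beforehand have three different orders: $\sqrt d$, $d\ln d$ and $T^{1-2/d}$. Up to constants, there is no trade-off among them.

The main remaining question is whether a policy that sees the instance before choosing a cost vector can reach an ex post total of $O(d)$. It would also be useful to attain Theorem~\ref{thm:main} at the computational cost of Theorem~\ref{thm:damped}, and to extend certificates to experts who sometimes err.

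\appendix
\section{Appendix: Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:depth}}]
Let $P_t$ be the closed convex cone defined by the inequalities in $C_t$, so that $C_t=P_t\cap S^d$. Let $\omega_k$ be the volume of the unit ball of $\R^k$, with $\omega_0=1$. Define
\[
F_t=\int_{5\B}\dist(x,P_t)^2\,dx\in[0,\,25\cdot5^d\omega_d].
\]
The integrand is nondecreasing in $t$ at every point.

Suppose $h_t>0$. Let $c$ and $y$ attain the maximum in $h_t$, and let $a=(y_t^\star-y)/\|y_t^\star-y\|$. Then $\eta:=a'c\in[h_t,1]$, and $a'x\le0$ for all $x\in P_{t+1}$. Write $c=\eta a+\sqrt{1-\eta^2}\,b$ with $b$ a unit vector orthogonal to $a$. Consider the points
\[
x=\alpha a+\beta b+\zeta,\qquad\alpha\in[3,4],\quad\beta\in[1,2],\quad\zeta\perp a,b,\quad\|\zeta\|^2\le h_t .
\]
They lie in $5\B$, fill a volume $\omega_{d-2}h_t^{(d-2)/2}$, and satisfy $\dist(x,P_{t+1})\ge\alpha$. We also have $x'c\ge0$ and $-2\le\alpha\sqrt{1-\eta^2}-\beta\eta\le\alpha-\eta$, where $\alpha-\eta\ge2$. Projecting $x$ onto the ray through $c$ gives
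\[
\dist(x,P_t)^2\le\bigl(\alpha\sqrt{1-\eta^2}-\beta\eta\bigr)^2+h_t\le(\alpha-\eta)^2+h_t\le\alpha^2-4h_t .
\]
Hence $F_{t+1}-F_t\ge4\omega_{d-2}h_t^{d/2}$. Since $\omega_d/\omega_{d-2}=2\pi/d\le4$, summing gives $\sum_th_t^{d/2}\le5^{d+2}\le25^d$. H\"older's inequality now yields $\sum_{t\le T}h_t\le625\,T^{1-2/d}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ante}}]
The ex ante certificate of the myopic policy is at most $h_t$, so the upper bound follows from Lemma~\ref{lem:depth}. One sequence of instances gives both lower bounds.

\textbf{Step 1: the instances.} Let $\gamma=T^{-2/d}/8$ and $J=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. For $0\le j\le J$, let $R_j=1-2\gamma j\in[1/2,1]$. By comparing volumes, a maximal $\sqrt{8\gamma}$-separated subset of the unit ball of $\R^{d-2}$ has at least $(8\gamma)^{-(d-2)/2}$ points. Lifting it to a hemisphere gives a set $U$ of unit vectors in $\R^{d-1}$, of the same size, with $u'\tilde u\le1-4\gamma$ for distinct $u,\tilde u\in U$. For $d=2$, take $U=\{1\}$.

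There are at least $(8\gamma)^{-d/2}=T$ pairs $(j,u)$ with $0\le j<J$ and $u\in U$. Nature presents $T$ of them in nondecreasing order of $j$. The instance for $(j,u)$ is the segment
\[
\{\lambda v:\ 0\le\lambda\le1\},\qquad v=(R_{j+1},-u)/\sqrt2 .
\]
Let $c^\star=e_1$. Then $v'c^\star\ge1/3$, so the expert always chooses $0$, which reveals the constraint $v'c\ge0$.

\textbf{Step 2: the certificates.} In the period of $(j,u)$, let $c$ be the unit vector along $(1,R_ju)$. It satisfies the constraint of an earlier pair $(i,\tilde u)$ if $R_j\tilde u'u\le R_{i+1}$. For $i<j$ this holds because $R_j\le R_{i+1}$. For $i=j$ it holds because $R_j(1-4\gamma)\le R_j-2\gamma$. Thus $c\in C_t$. Moreover, $v'c=-2\gamma/\sqrt{2(1+R_j^2)}\le-\gamma$.

The action $\lambda v$ has ex ante certificate $\max\{\lambda V_+,(1-\lambda)V_-\}$, where
\[
V_+=\max_{c\in C_t}v'c\in[1/3,1],\qquad V_-=\max_{c\in C_t}(-v'c)\in[\gamma,1].
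\]
This is at least $\gamma/2$ for every $\lambda$, so $\Ante_T^\pi\ge\gamma T/2$ for every policy. The myopic policy picks $\lambda=V_-/(V_++V_-)\ge\gamma/2$, so its true regret is at least $\gamma/6$ in each period.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Since the policy is deterministic, nature may build the sequence adaptively, provided that one cost vector explains all of the expert's actions.

For the first claim, use $\Y_t=\{0,e_t\}$ for $t\le d$, and let the expert choose the action that the policy did not. Then $\delta_t=\pm e_t$, and a suitable $c^\star\in\{\pm d^{-1/2}\}^d$ explains the data. The unit vector $\delta_t$ lies in $C_{t+1}$, so each certificate equals $1$. This also proves the second claim for $d\le16$. Assume from now on that $n=d-1\ge16$.

\textbf{Step 1: a family of cones.} Write $c=(c_0,c_1,\ldots,c_n)$. Nature maintains a vector $a\in\R^n_+$, initially $0$, and sets
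\[
b=\sqrt n-\sum_{i=1}^na_i,\qquad\ell_0(c)=\sqrt n\,c_0-\sum_{i=1}^nc_i,\qquad\ell_i(c)=c_i-a_ic_0\quad(1\le i\le n).
\]
Let $Q=\{c:\ell_i(c)\ge0\text{ for }0\le i\le n\}$. We have $\sum_{i=0}^n\ell_i(c)=bc_0$. So as long as $b>0$, every nonzero $c\in Q$ has $c_0>0$, and increasing $a$ shrinks $Q$. Nature preserves the invariants
\[
Q\cap S^d\subseteq C_t,\qquad b\ge1,\qquad\max_ia_i\le4/\sqrt n .
\]
They imply $\|a\|^2\le(\max_ia_i)\sum_ia_i\le4$.

To \emph{pose} a linear form $\ell(c)=v'c$ means to present $\{0,v/\|v\|\}$ and let the expert choose $0$. Then $C_{t+1}=C_t\cap\{\ell\ge0\}$. If the proxy $p$ has $\ell(p)<0$, then $\delta_t=v/\|v\|$.

\textbf{Step 2: nature's strategy.} While $b\ge2$, nature responds to the proxy $p$ as follows. If $p\notin Q$, it poses some $\ell_i$ with $\ell_i(p)<0$ and leaves $a$ unchanged.

If $p\in Q$, rescale $p$ so that $p_0=1$. Then $\sum_{i=1}^n\bigl(\ell_i(p)/b+a_i/\sqrt n\bigr)<2$, and all terms are nonnegative. Hence some $i\ge1$ has $\ell_i(p)<2b/n$ and $a_i<2/\sqrt n$. Nature \emph{raises} $a_i$ by $2b/n$ and poses the new $\ell_i$, which is negative at $p$. A raise multiplies $b$ by $1-2/n$.

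Both responses preserve the invariants. Once $b<2$, nature presents only singletons. Any unit vector in the final cone $Q$ explains all of the data.

\textbf{Step 3: the certificates.} Let $a$ denote its value at the end of the period. If $\ell_i$ with $i\ge1$ was posed, take $c=(1,a+e_i)\in Q$. We have $\ell_i(c)=1$, $\|c\|\le\sqrt{10}$ and $\|v\|\le\sqrt2$, so the certificate is at least $1/5$. If $\ell_0$ was posed, take $c=(1,a)\in Q$. We have $\ell_0(c)=b\ge2$, $\|c\|\le\sqrt5$ and $\|v\|=\sqrt{2n}$. In both cases the certificate is at least $1/(2\sqrt n)$.

If all $T\ge d^2$ periods start with $b\ge2$, the total is at least $d^{3/2}/2\ge(d\ln d)/2$. Otherwise the number $m$ of raises satisfies $\sqrt n\,e^{-4m/n}\le\sqrt n\,(1-2/n)^m<2$. Then $m\ge\frac n4\ln\frac{\sqrt n}2\ge\frac{n\ln n}{16}$, and the total is at least $m/5\ge(d\ln d)/100$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:damped}}]
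Steps with $\delta=0$ change nothing, so consider a step with $\delta\ne0$. Since $\theta<1$, the matrix $A^+$ is positive definite.

For (i), let $x=A^{-1/2}(c-p)$ and $u=A^{1/2}\delta/s$. On the half-ellipsoid, $\|x\|\le1$ and $u'x\in[0,1]$, so $\|x\|^2+\tau\bigl((u'x)^2-u'x\bigr)\le1$. Completing the square gives
\[
\bigl(x-\tfrac\theta2u\bigr)'(I+\tau uu')\bigl(x-\tfrac\theta2u\bigr)\le1+\frac{\tau^2}{4(1+\tau)}\le1+\frac{\tau^2}4 .
\]
Since $(I+\tau uu')^{-1}=I-\theta uu'$, this says that $c\in E(p^+,A^+)$.

For (ii), assume inductively that $\tr A^{1/8}\le d$. Then $s^{1/4}\le\lambda_{\max}(A)^{1/8}\le d$, so $\tau\le1$ and $\theta\ge\tau/2$. Jensen's inequality and $\|\delta\|\le1$ give $\delta'A^{9/8}\delta\ge(\delta'A\delta)^{9/8}=s^2\cdot d\tau$. The concave function $A\mapsto\tr A^{1/8}$ lies below its tangent, so
\[
\tr\Bigl(A-\theta\frac{A\delta\delta'A}{s^2}\Bigr)^{1/8}\le\tr A^{1/8}-\frac\theta8\,\frac{\delta'A^{9/8}\delta}{s^2}\le\tr A^{1/8}-\frac{d\tau^2}{16}.
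\]
Multiplying by $(1+\tau^2/4)^{1/8}\le1+\tau^2/32$ adds at most $d\tau^2/32$. Therefore $\tr(A^+)^{1/8}\le\tr A^{1/8}-d\tau^2/32$. This closes the induction and gives $\sum_t\tau_t^2\le32$, which is (ii) because $\sqrt{s_t}=d^2\tau_t^2$. Finally, $A_t\preceq\exp(\sum_j\tau_j^2/4)\,I\preceq e^8I$, which is (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:damped}}]
Every $c\in K_{t+1}$ has $\delta_t'c\ge0\ge\delta_t'p_t$. Lemma~\ref{lem:damped}(i) therefore gives $K_t\subseteq E(p_t,A_t)$ for all $t$. Hence $g_t\le\delta_t'p_t+s_t\le s_t\le e^2\sqrt{s_t}$, where the last step uses (iii). By (ii), $\sum_tg_t\le32e^2d^2\le240d^2$. Each update consists of a matrix--vector product, a rank-one correction and a rescaling.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:epoch}}]
Let $(p,A)$ be the state at the start of period $t$. Put $E_t=q+2\rho E(p,A)$ and $s_t=\sqrt{\delta_t'A\delta_t}$. The center of $E_t$ is the proxy, so \eqref{eq:delta} and Lemma~\ref{lem:damped}(i) give, by induction within the epoch,
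\[
K_t\cap(q+2\rho\B)\subseteq E_t .
\]
There is a point $a\in K_t$ with $\|a-q\|\le\rho$. In the first period of the epoch this follows from \eqref{eq:anchor}, and afterwards from step~3 of the algorithm. Since $a\in E_t$, Lemma~\ref{lem:damped}(iii) gives $\|p\|\le\frac12+e^4$. Hence $\delta_t'q\le-2\rho\,\delta_t'p\le111\rho$.

For any $c\in K_t$, the point $a+\frac\rho2(c-a)$ lies in $K_t\cap(q+2\rho\B)$, and so in $E_t$. The function $x\mapsto\delta_t'x$ varies by $4\rho s_t$ over $E_t$, so $\delta_t'(c-a)\le8s_t$. This function is nonpositive at the center of $E_t$, so $\delta_t'a\le2\rho s_t\le s_t$. Thus $g_t\le9s_t$.

If $g_t\le\epsilon$, then $g_t\le\sqrt{\epsilon g_t}\le3\sqrt\epsilon\sqrt{s_t}$. By Lemma~\ref{lem:damped}(ii), these gaps sum to at most $96d^2\sqrt\epsilon=96/d$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
\textbf{Step 1: reduction to one dimension.} Let $\sigma=(\delta'\Sigma^{-1}\delta)^{-1/2}\ge\sigma_0$. For $\xi\sim N(0,\Sigma)$, set $S=\sigma^2\delta'\Sigma^{-1}\xi\sim N(0,\sigma^2)$ and $\xi_\perp=\xi-S\delta$. These are jointly Gaussian and uncorrelated, hence independent. If $S^+\sim N(1,\sigma^2+1)$ is independent of $\xi_\perp$, then $\xi_\perp+S^+\delta\sim N(\delta,\Sigma+\delta\delta')$.

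Fix $\xi_\perp$ and let
\[
H(s)=\max_{c\in K}\Bigl\{(z+\xi_\perp+s\delta)'c+\tfrac{\sqrt d}2(1-\|c\|^2)\Bigr\}.
\]
Define $H^+$ in the same way with $K^+$ in place of $K$. The maximizer $c(s)$ in $H(s)$ is the projection of $(z+\xi_\perp+s\delta)/\sqrt d$ onto $K$. So $H$ has derivative $u(s)=\delta'c(s)$, which is bounded, nondecreasing and $d^{-1/2}$-Lipschitz. Write $u_+$ and $u_-$ for its positive and negative parts. We will show that
\begin{equation}\label{eq:D}
D:=\E H^+(S^+)-\E H(S)-2\,\E u(S)\le\frac{\sigma^{-4}}{2\sqrt d}.
\end{equation}

\textbf{Step 2: the effect of the cut.} We have $H^+\le H$. Also, $H^+$ is nondecreasing because $\delta'c\ge0$ on $K^+$. Therefore
\[
H^+(s)\le\inf_{r\ge s}H(r)=H(s)-\int_s^\infty u_-(r)\,dr=:\bar H(s).
\]
In particular the integral is finite, and $\bar H$ has derivative $u_+$. It follows that
\[
\E\bar H(S^+)-\E\bar H(S)=\int u_+(s)\bigl[\PP(S^+>s)-\PP(S>s)\bigr]ds,
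\]
\[
\E\bar H(S)-\E H(S)=-\int u_-(s)\,\PP(S<s)\,ds .
\]
Let $\varphi$ be the density of $S$. We obtain $D\le\int(u_+\alpha+u_-\beta)\,ds$, where
\[
\alpha(s)=\PP(S^+>s)-\PP(S>s)-2\varphi(s),\qquad\beta(s)=2\varphi(s)-\PP(S<s).
\]

\textbf{Step 3: Gaussian estimates.} The functions $\alpha$ and $\beta$ depend only on $\sigma$. Let $R=\sigma^{3/2}$. As $\sigma\to\infty$, we have $\varphi(s-r)/\varphi(s)=e^{(2sr-r^2)/(2\sigma^2)}\to1$, uniformly over $|s|\le R$ and $0\le r\le4$. Moreover, $\PP(S^+>s)=\PP(S>\tilde s)$ for $\tilde s=(s-1)\sigma/\sqrt{\sigma^2+1}$, and $s-\tilde s\to1$ uniformly over $|s|\le R$. Hence, uniformly over $|s|\le R$,
\[
\PP(S^+>s)-\PP(S>s)=(1+o(1))\varphi(s),\qquad\PP(S<s)\ge\PP(s-4<S<s)=(4+o(1))\varphi(s).
\]
For every $s$, both $\alpha(s)$ and $\beta(s)$ are at most $\chi(s)=2\varphi(s)+\PP(|S|\ge|s|)+\PP(|S^+|\ge|s|)$. Since $R/\sigma=\sqrt\sigma$, Gaussian tail bounds show that $W=\int_{|s|>R}|s|\chi(s)\,ds$ decays faster than any power of $\sigma$. We can therefore fix a universal $\sigma_0\ge1$ such that for all $\sigma\ge\sigma_0$,
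\[
\max\{\alpha(s),\beta(s)\}\le-\varphi(s)/2\quad\text{for }|s|\le R,\qquad\text{and}\qquad W\le\sigma^{-4}/4 .
\]
Let $m=\min_{|s|\le R}|u(s)|$. For $|s|>R$, the Lipschitz property gives $|u(s)|\le m+2|s|/\sqrt d$. Since $R\ge1$ and $\PP(|S|\le R)\ge1/2$, we get
\[
D\le-\frac m4+mW+\frac{2W}{\sqrt d}\le\frac{\sigma^{-4}}{2\sqrt d},
\]
which is \eqref{eq:D}.

\textbf{Step 4: the trace term.} By the Sherman--Morrison formula and the Cauchy--Schwarz inequality,
\[
\tr\Sigma^{-1}-\tr(\Sigma+\delta\delta')^{-1}=\frac{\delta'\Sigma^{-2}\delta}{1+\delta'\Sigma^{-1}\delta}\ge\frac{\sigma^{-4}}2 .
\]
Average \eqref{eq:D} over $\xi_\perp$. The average of $\E u(S)$ is $\delta'\nabla\Phi_{K,\Sigma}(z)$, and the decrease of the trace term in $\Phi$ covers the right-hand side of \eqref{eq:D}. This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:progress}}]
We use the following standard facts \citep[Section~5]{LV}. One-dimensional marginals of a log-concave density are log-concave. A real random variable $X$ with a log-concave density and standard deviation $\varsigma$ satisfies:
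\begin{enumerate}
\item[(a)] $\PP(X\ge\E X)\le1-1/e$;
\item[(b)] its density is at most $1/\varsigma$;
\item[(c)] $\PP(|X-\E X|\ge r\varsigma)\le e^{1-r}$ for all $r\ge0$.
\end{enumerate}

\textbf{Step 1: the range of the potential.} Let $(K,\Sigma,z)$ be the state at the start of epoch $k$. Let $w$ be the minimizer in $\Psi$ and $q$ the anchor. For every $c\in K$,
\begin{equation}\label{eq:support}
\Phi_{K,\Sigma}(z-w)\ge(z-w)'c,\qquad\Lambda_K(w)\ge w'c .
\end{equation}
The first inequality follows by using $c$ in the maximum. The second follows by restricting the integral to $c+\rho\B$ and applying Jensen's inequality. So $\Psi_k\ge z'c$, and $z'c\ge0$ because $z$ is a sum of past effective differences.

For the first epoch, $\E\|\xi\|\le\sigma_0\sqrt d$ gives
\[
\Psi_1\le\Phi_{\B,\sigma_0^2I}(0)+\Lambda_\B(0)\le(\sigma_0+\tfrac32)\sqrt d+\kappa d\ln(2/\rho)\le(\sigma_0+3)\sqrt d=\kappa M .
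\]
We prove the decrease by induction on $k$, so we may assume $\Psi_k\le\kappa M$. Suppose the epoch ends in period $t$, with new state $(K^+,\Sigma^+,z^+)$. We bound $\Psi_{k+1}$ by using the same $w$. Let $\nu$ be the log-concave distribution on $K+\rho\B$ with density proportional to $e^{w'x/\kappa}$. Its mean is $q$, and
\begin{equation}\label{eq:Lambda}
\Lambda_{K^+}(w)-\Lambda_K(w)=\kappa\ln\nu(K^++\rho\B).
\end{equation}

\textbf{Step 2: the epoch ends with $g_t\le\epsilon$.} In this case $q$ lies outside the compact convex set $K^++\rho\B$. By separation and (a), $\nu(K^++\rho\B)\le1-1/e$. The term $\Phi$ does not increase, since $K^+\subseteq K$ and both $z$ and $\Sigma$ are unchanged. By \eqref{eq:Lambda}, $\Psi_{k+1}\le\Psi_k-\kappa/5$.

\textbf{Step 3: the epoch ends with $g_t>\epsilon$.} Choose $c\in K_t\subseteq K$ with $\delta_t'c>\epsilon$. By \eqref{eq:support} and $z'c\ge0$, we have $\Lambda_K(w)-w'c\le\Psi_k\le\kappa M$. Jensen's inequality then gives
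\[
\nu(c+\rho\B)\ge\exp\Bigl(\frac{w'c-\Lambda_K(w)}\kappa\Bigr)\ge e^{-M}.
\]
Let $X=\delta_t'x$ with $x\sim\nu$, and let $\varsigma$ be its standard deviation. By Lemma~\ref{lem:epoch}, $\E X=\delta_t'q\le111\rho$. On $c+\rho\B$ we therefore have $X-\E X\ge\epsilon-112\rho\ge\epsilon/2$. Fact (c) yields $\varsigma\ge\epsilon/(2(M+1))$.

On $K^++\rho\B$ we have $X\ge-\rho\ge\E X-112\rho$. By (a), (b) and \eqref{eq:rho},
\[
\nu(K^++\rho\B)\le1-\frac1e+\frac{224\rho(M+1)}\epsilon\le\frac34 .
\]
Lemma~\ref{lem:gauss}, applied at the point $z-w$, and \eqref{eq:anchor} give
\[
\Phi_{K^+,\Sigma^+}(z^+-w)-\Phi_{K,\Sigma}(z-w)\le2\delta_t'q\le222\rho\le\kappa/20 ,
\]
where the last step uses \eqref{eq:rho} and $\kappa M\ge1$. Adding \eqref{eq:Lambda} gives $\Psi_{k+1}-\Psi_k\le\kappa\bigl(\ln\frac34+\frac1{20}\bigr)\le-\kappa/5$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
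By Lemma~\ref{lem:progress}, at most $5M$ epochs ever end, so there are at most $5M+1$ epochs in all. By Lemma~\ref{lem:epoch}, the gaps that do not exceed $\epsilon$ sum to at most $96(5M+1)/d=O(\ln d)$ over the entire run.

\textbf{Ex post total.} Each gap above $\epsilon$ is at most $1$ and ends an epoch. Hence $\sum_tg_t\le5M+O(\ln d)=O(d\ln d)$, and this bounds $\Post_T^\pi$.

\textbf{Regret.} The periods with $g_t\le\epsilon$ contribute $O(\ln d)$. The others contribute $z'c^\star$, where $z$ is the value of that vector after period $T$. By Lemma~\ref{lem:progress}, $z'c^\star\le\kappa M=(\sigma_0+3)\sqrt d$.

\textbf{Ex ante total.} For $c\in C_t\subseteq K_t$,
\[
r_t(c)=\delta_t'c+\max_{y\in\Y_t}(y_t^\star-y)'c\le g_t+h_t .
\]
Lemma~\ref{lem:depth} therefore gives $\Ante_T^\pi\le\min\{T,\ O(d\ln d)+625\,T^{1-2/d}\}$. If $T\le e^d$, then $T\le e^2T^{1-2/d}$. If $T>e^d$, then $d\ln d\le e^d\le e^2T^{1-2/d}$. In both cases $\Ante_T^\pi=O(T^{1-2/d})$.
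\end{proof}

\end{document}
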